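# Posterior Consistency for Semi-parametric Problems without the Kullback-Leibler Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general theorem of Wu and Ghosal (2008) derives posterior consistency in semi-parametric models from exponentially consistent tests, a sieve, and prior positivity of Kullback-Leibler neighborhoods. For independent observations and an arbitrary prior, we replace the last condition by two of its consequences: the truth lies in the $L_1$-support of the prior, and the Bayes factor for giving a small part of the sample its own parameter grows subexponentially. The tests and the sieve must tolerate deletion of a small fraction of the sample; for i.i.d. data this follows from the classical assumptions. A vanishing fraction of the observations may be independently contaminated.

We then study semi-parametric Dirichlet mixtures with a compact Euclidean parameter set. Under continuity and identifiability assumptions, we give a necessary and sufficient condition for consistency along every data sequence whose empirical distribution converges weakly to the truth. In the exponential frailty model, with a positive continuous base density $g$ that is monotone near $0$ and near $\infty$, the posterior is consistent at every parameter value if and only if $g(2w)/g(w)$ stays bounded as $w\to0$. In that model the Kullback-Leibler property holds only on a meagre set, whatever the prior. We also treat a censored proportional hazard model with frailty and known baseline hazard.

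*AMS subject classification.* Primary 62G20; secondary 62F15, 62G35.

*Keywords and phrases.* Consistency, contamination, Dirichlet mixture, exponentially consistent test, frailty model, Kullback-Leibler property.

## 1 Introduction

In a semi-parametric model, the posterior of the Euclidean parameter depends on the prior for an infinite dimensional nuisance parameter, and its consistency cannot be taken for granted. The standard tool is the theorem of Schwartz (1965), with the sieve refinement of Barron (1988). Amewou-Atisso *et al.* (2003) adapted it to independent, non-identically distributed observations. Wu and Ghosal (2008, Theorems 2.1 and 2.2) gave a general semi-parametric version and applied it to six models. Besides tests and a sieve, they require the prior to charge every Kullback-Leibler neighborhood of the truth.

This requirement restricts the tails of the true distribution, and it says nothing about a sample containing even one gross error. It remains the basis of the theory presented in Ghosal and van der Vaart (2017). It is also assumed by Franssen *et al.* (2024) for semi-parametric mixtures and by Bariletto and Walker (2026) for normal mixtures. Kleijn and Zhao (2019) allow priors that charge only metric balls, in exchange for uniform moment bounds on density ratios. Kleijn (2021) replaces it by remote contiguity, which compares the true law of the whole sample with a local prior predictive law. Baraud and Birgé (2020) and Baraud (2024) obtain robustness from metric prior mass conditions, but for substitutes of the posterior distribution.

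We keep the ordinary posterior and compare it with the truth on only part of the sample. The remaining observations are absorbed into the prior, so that their likelihood cancels from Bayes' formula. This gives Theorem 2.1, which contains both general theorems of Wu and Ghosal. Theorem 2.2 then replaces the Kullback-Leibler property by $L_1$-support and a splitting condition on the marginal likelihood, provided that the tests and the sieve tolerate deletions. The splitting inequality does not involve the true density. The weakening is strict, and the splitting condition cannot be dropped.

For Dirichlet mixtures, the only obstacle to splitting is the Euclidean parameter shared by all observations. For regular kernels and a compact parameter set, Theorem 3.2 identifies exactly when the posterior is consistent along every data sequence with the right empirical limit. In the exponential frailty model, Theorem 4.1 turns this into a condition on the base density. Gamma base measures give consistency at every frailty distribution, with no moment assumption, while log-normal ones do not.

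Several ideas come from earlier work. Statements valid for all data sequences were proved by Diaconis and Freedman (1990) for multinomial probabilities, and Ganesh and O'Connell (2000) proved large deviations for Dirichlet posteriors on compact spaces. The notion of stability is close to that of Hampel (1971). Our uniform likelihood bound follows the treatment of maximum likelihood in mixtures by Kiefer and Wolfowitz (1956) and Pfanzagl (1988). That tail behavior decides whether a posterior resists outliers is known from Dawid (1973) and O'Hagan (1979).

Section 2 contains the general results. Sections 3–5 treat semi-parametric mixtures, the exponential frailty model and a proportional hazard model with frailty. A discussion follows, and the lemmas are proved in the appendix.

## 2 Consistency of Posterior

Let $\xi=(a,\theta)$ range over $\Xi=\mathscr A\times\Theta$, where $\Theta\subset\mathbb R^d$, and let $\Pi$ be a prior on $\Xi$. Under $\xi$ the observations are independent, and the $i$th has a jointly measurable density $f_{\xi,i}$ with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space. Fixed covariates enter through the index $i$, and random covariates are counted as part of the observation. The true value is $\xi_0$, and $f_{0i}=f_{\xi_0,i}$.

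Let $Z_i^*$ have density $f_{0i}$, and let $Z_i$ be the value actually recorded. The pairs $(Z_i^*,Z_i)$ are assumed independent over $i$. Write $[n]=\{1,\dots,n\}$ and $E_n=\{i\in[n]:Z_i\ne Z_i^*\}$. The data are *uncontaminated* if every $E_n$ is empty. For a finite index set $J$, put

$$L_J(\xi)=\prod_{i\in J}f_{\xi,i}(Z_i),\qquad L_J^0=L_J(\xi_0),\qquad m_J=\int L_J\,d\Pi,\qquad d\Pi_J=\frac{L_J}{m_J}\,d\Pi .$$

We assume $0<m_J<\infty$ almost surely (a.s.), so that these posteriors exist. We write $\Pi_n=\Pi_{[n]}$ and $O^c=[n]\setminus O$. Let $H(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$. For $\tau\le1/2$, at most $e^{nH(\tau)}$ subsets of $[n]$ have size at most $\tau n$.

With $K(f,g)=\int f\log(f/g)$ and $V_+(f,g)=\int f\{\log_+(f/g)\}^2$, the Kullback-Leibler condition of Wu and Ghosal (2008) is

$$\Pi\Big\{\xi:\ K(f_{0i},f_{\xi,i})<\delta\text{ for all }i,\ \ \sum_i i^{-2}V_+(f_{0i},f_{\xi,i})<\infty\Big\}>0\quad\text{for all }\delta>0. \tag{2.1}$$

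The series is omitted in the i.i.d. case. For uncontaminated data, (2.1) implies that for every $\delta>0$,

$$m_{[n]}\ge e^{-\delta n}L^0_{[n]}\quad\text{for all large }n,\text{ a.s.} \tag{2.2}$$

See Schwartz (1965) and the proof of Theorem 2.1 of Amewou-Atisso *et al.* (2003).

**Definition 2.1.** Let $0\le\eta\le1/2$. Sets $\mathscr W_n\subset\Xi$ are *$\eta$-testable with exponent $c>0$* if there is a constant $C$ with the following property. For every $n$ and every $O\subset[n]$ with $|O|\le\eta n$, some test $\Phi_{n,O}$ based on the coordinates in $O^c$ satisfies

$$\mathrm E_{\xi_0}\Phi_{n,O}\le Ce^{-cn},\qquad \sup_{\xi\in\mathscr W_n}\mathrm E_\xi(1-\Phi_{n,O})\le Ce^{-cn}.$$

**Theorem 2.1.** *Let $\mathscr W,\Xi_n\subset\Xi$ and $0\le\eta\le1/2$. Suppose that*

(i) *the sets $\mathscr W\cap\Xi_n$ are $\eta$-testable with exponent $c$;*

(ii) *for every $\delta>0$, a.s. for all large $n$, there is a set $O$, which may depend on the data, such that $E_n\subset O\subset[n]$, $|O|\le\min(\delta,\eta)n$ and*

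$$m_{[n]}\ge e^{-\delta n}\,m_O\,L^0_{O^c};$$

(iii) *for some $c_1,c_2>0$, a.s. for all large $n$, $\max_{|O|\le\eta n}\Pi_O(\Xi_n^c)\le c_1e^{-c_2n}$.*

*Then*

$$\limsup_{n\to\infty}n^{-1}\log\Pi_n(\mathscr W)\le-\min(c,c_2)\quad\text{a.s.} \tag{2.3}$$

For $\eta=0$ and uncontaminated data, (i) and (iii) are the testing and sieve conditions of Wu and Ghosal (2008), and (ii) is (2.2). Their Theorems 2.1 and 2.2 are therefore special cases. For $\eta>0$, the next theorem gives a way to verify (ii).

**Theorem 2.2.** *Suppose that Conditions* (i) *and* (iii) *hold for some $\eta>0$, that $|E_n|/n\to0$ a.s., and that*

(ii-a) *for every $\epsilon>0$,*

$$\Pi\Big\{\xi:\limsup_n n^{-1}\sum_{i\le n}\|f_{\xi,i}-f_{0i}\|_1<\epsilon\Big\}>0;$$

(ii-b) *for every $\delta>0$ there is a $\tau>0$ such that, a.s. for all large $n$,*

$$\max_{|O|\le\tau n}\frac{m_O\,m_{O^c}}{m_{[n]}}\le e^{\delta n}.$$

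*Then* (2.3) *holds.*

We call (ii-b) the *splitting condition*. Its ratio is the Bayes factor in favor of drawing independent parameters from $\Pi$ for the groups $O$ and $O^c$. The following lemma, proved in the appendix, relates the new conditions to the classical ones.

**Lemma 2.1.** *Let the data be uncontaminated. If* (2.1) *holds, then so do* (ii-a) *and* (ii-b). *If also $\Pi(\Xi_n^c)$ is exponentially small, then* (iii) *holds for all sufficiently small $\eta>0$.*

**Proof of Theorem 2.1.** Fix $\delta\in(0,1/2)$ with $H(\delta)<c$, and put $\gamma=H(\delta)+\delta$. For a non-random set $O$ with $|O|\le\min(\delta,\eta)n$, define

$$\Lambda_O(\xi)=\prod_{i\in O^c}\frac{f_{\xi,i}(Z_i^*)}{f_{0i}(Z_i^*)},\qquad N_O=\int_{\mathscr W\cap\Xi_n}\Lambda_O\,d\Pi_O,\qquad N_O'=\int_{\Xi_n^c}\Lambda_O\,d\Pi_O .$$

Evaluate $\Phi_{n,O}$ at $(Z_i^*:i\in O^c)$. These variables are independent of $\Pi_O$, so Fubini's theorem gives

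$$\mathrm E[N_O(1-\Phi_{n,O})]\le Ce^{-cn},\qquad \mathrm E[N_O'\mid Z_i,\,i\in O]\le\Pi_O(\Xi_n^c).$$

By Markov's inequality, the three bounds

$$\Phi_{n,O}\le\tfrac12,\qquad N_O(1-\Phi_{n,O})\le e^{(\gamma-c)n},\qquad N_O'\le e^{\gamma n}\Pi_O(\Xi_n^c)$$

hold except with probability at most $2Ce^{-cn}+(C+1)e^{-\gamma n}$. This remains summable after multiplication by $e^{nH(\delta)}$. Hence, a.s. for all large $n$, the bounds hold for all such $O$ simultaneously.

In particular they hold for the set $O$ supplied by (ii). For this set $Z_i=Z_i^*$ on $O^c$, and therefore

$$\Pi_n(\mathscr W)\le\frac{m_OL^0_{O^c}}{m_{[n]}}(N_O+N_O')\le e^{(\delta+\gamma)n}\big(2e^{-cn}+c_1e^{-c_2n}\big).$$

Let $\delta\to0$ along a sequence. □

**Proof of Theorem 2.2.** We verify Condition (ii). Fix $\delta>0$, and choose $\tau\le\min(\delta,\eta)$ that satisfies (ii-b) and $H(\tau)\le\delta$. Let $B$ be the set in (ii-a) for $\epsilon=\tau(1-e^{-\delta})/2$, and put

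$$D_n(\xi)=\{i\le n:f_{\xi,i}(Z_i^*)<e^{-\delta}f_{0i}(Z_i^*)\}.$$

The probability that $i\in D_n(\xi)$ is at most $\|f_{\xi,i}-f_{0i}\|_1/(1-e^{-\delta})$. For each $\xi\in B$, the strong law for independent indicators thus gives $\limsup_n|D_n(\xi)|/n<\tau/2$ a.s. By Fubini's theorem and Fatou's lemma, a.s. for all large $n$,

$$\Pi\{\xi\in B:|D_n(\xi)\cup E_n|\le\tau n\}\ge\Pi(B)/2 .$$

There are at most $e^{\delta n}$ subsets of size at most $\tau n$. One of them, say $O$, must satisfy

$$\Pi\{\xi:D_n(\xi)\cup E_n=O\}\ge e^{-\delta n}\Pi(B)/2 .$$

Every $\xi$ in this last set has $L_{O^c}(\xi)\ge e^{-\delta n}L^0_{O^c}$. Hence $m_{O^c}\ge e^{-3\delta n}L^0_{O^c}$ for large $n$. Condition (ii-b) now gives $m_{[n]}\ge e^{-4\delta n}m_OL^0_{O^c}$, which is (ii) with $4\delta$ in place of $\delta$. □

**Remark 2.1.** In the i.i.d. case, deletions cost nothing. Given exponentially consistent tests on $\mathscr W\cap\Xi_n$, use the sieve $\Xi_{\lceil n/2\rceil}$ and apply the test for sample size $\lceil n/2\rceil$ to the first $\lceil n/2\rceil$ indices of $O^c$. By Lemma 2.1, Theorem 2.2 then contains Theorem 2.1 of Wu and Ghosal (2008).

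For non-identically distributed data, (i) with $\eta>0$ is an additional requirement. It holds for small $\eta$ when the test thresholds a sum of independent $[0,1]$-valued statistics whose null and alternative means differ by order $n$, as in their Lemma 10.1. Indeed, deletion changes this difference by at most $\eta n$.

## 3 Semi-parametric Mixture Models

Let $\psi_i(\cdot\,;w,\theta)$ be densities indexed by a latent variable $w$ in a Polish space, and consider

$$f_{F,\theta,i}(z)=\int\psi_i(z;w,\theta)\,dF(w).$$

The prior is $\Pi=\tilde\Pi\times\mu$, where $\tilde\Pi$ is the Dirichlet process with precision $M>0$ and center measure $G$. Mixing distributions carry the weak topology. Put $m_J(\theta)=\int L_J(F,\theta)\,d\tilde\Pi(F)$, so that $m_J=\int m_J(\theta)\,d\mu(\theta)$. By the partition formula of Lo (1984),

$$m_J(\theta)=\frac1{(M)_{|J|}}\sum_{\mathscr P}\prod_{S\in\mathscr P}M\,(|S|-1)!\int\prod_{i\in S}\psi_i(Z_i;w,\theta)\,dG(w). \tag{3.1}$$

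Here $\mathscr P$ runs over the partitions of $J$, and $(M)_k=M(M+1)\cdots(M+k-1)$. We call the integral in (3.1) the *factor* of the block $S$.

The first result requires no continuity of the kernels.

**Theorem 3.1.** *Suppose that for some $L<\infty$,*

$$m_J(\theta)\le e^{L|J|}m_J(\theta')\quad\text{for all finite }J,\text{ all data values and all }\theta,\theta'\in\Theta. \tag{3.2}$$

*Then* (ii-b) *holds. If moreover* (ii-a) *holds, $|E_n|/n\to0$ a.s., and $\mathscr W$ is $\eta$-testable for some $\eta>0$, then $\Pi_n(\mathscr W)\to0$ exponentially fast, a.s.*

For regular kernels we can dispense with all stochastic assumptions on the data and obtain an exact criterion. Let $\psi_i=\psi$, $f_0=f_{F_0,\theta_0}$ and $dP_0=f_0\,d\nu$.

**Definition 3.1.** A sequence of samples, not necessarily nested, is *typical* if the sample sizes $n$ tend to infinity and the empirical distributions $\mathbb P_n$ converge weakly to $P_0$. The posterior is *surely consistent* at $\xi_0=(F_0,\theta_0)$ if $\Pi_n(\mathscr N)\to1$ for every neighborhood $\mathscr N$ of $\xi_0$ and every typical sequence.

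Samples from a stationary ergodic process with marginal $P_0$, and in particular i.i.d. samples, are typical a.s. They remain typical when $o(n)$ of their points are replaced by arbitrary values, even values chosen after inspecting the sample.

We use the following assumptions.

(A1) The sample space is a locally compact separable metric space, $\Theta$ is compact, and $G$ and $\mu$ have full support. The kernel $\psi$ is positive and jointly continuous. For each compact $A$, the functions $(z,\theta)\mapsto\psi(z;w,\theta)$, indexed by $w$, are uniformly bounded and equicontinuous on $A\times\Theta$.

(A2) For every neighborhood $\mathscr N$ of $\xi_0$, $\gamma(\mathscr N):=\inf_{\xi\notin\mathscr N}\int(\sqrt{f_\xi}-\sqrt{f_0})^2d\nu>0$.

(A3) $\inf_FK(f_0,f_{F,\theta})\to0$ as $\theta\to\theta_0$.

The infimum in (A3) is over all mixing distributions. Thus (A3) concerns the model alone and is not a prior mass condition.

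**Theorem 3.2.** *Under* (A1)–(A3), *the posterior is surely consistent at $\xi_0$ if and only if, for every neighborhood $V$ of $\theta_0$, there is an $L_V<\infty$ such that*

$$\Pi(\theta\in V\mid z_1,\dots,z_k)\ge e^{-L_V(k+1)}\quad\text{for all }k\ge0\text{ and all }z_1,\dots,z_k. \tag{3.3}$$

*If* (3.3) *holds, then $\limsup n^{-1}\log\Pi_n(\mathscr N^c)\le-\gamma(\mathscr N)$ along every typical sequence. If it fails, consistency fails along a typical sequence formed by the initial segments of one infinite data sequence.*

Condition (3.3) does not involve $F_0$. It follows from (3.2), which gives the lower bound $\mu(V)e^{-Lk}$. The proofs rest on two lemmas, established in the appendix.

**Lemma 3.1.** *For all data values, all $\theta$ and all $O\subset[n]$ with $|O|=k$,*

$$m_{[n]}(\theta)\ge\min(M,1)^k\binom nk^{-1}m_O(\theta)\,m_{O^c}(\theta).$$

*If $k\le\tau n$ and $\tau\le1/2$, the constant is at least $e^{-n\omega(\tau)}$, where $\omega(\tau)=H(\tau)+\tau\log_+(1/M)$.*

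**Lemma 3.2.** *Assume* (A1), *and let $A$ be compact. The functions $f_\xi$ are uniformly bounded and equicontinuous on $A$, and $\xi\mapsto f_\xi$ is continuous for the supremum norm on $A$. There is also a constant $D_A\ge1$ such that, whenever $Z_i\in A$ for all $i\in O^c$,*

$$D_A^{-n}m_O(\theta)\le m_{[n]}(\theta)\le D_A^{n}m_O(\theta)\quad\text{for all }\theta\in\Theta. \tag{3.4}$$

**Proof of Theorem 3.1.** By (3.2), $m_O(\theta)\ge e^{-L|O|}m_O$ for every $\theta$. Integrating the inequality of Lemma 3.1 with respect to $\mu$ gives, for $|O|\le\tau n$,

$$m_{[n]}\ge e^{-n\{\omega(\tau)+L\tau\}}m_Om_{O^c}.$$

Since $\omega(\tau)+L\tau\to0$ as $\tau\to0$, (ii-b) holds. Apply Theorem 2.2 with $\Xi_n=\Xi$. □

**Proof of Theorem 3.2.** *Sufficiency.* Fix a typical sequence, a neighborhood $\mathscr N$ and $\delta>0$. Pinsker's inequality gives

$$\int f\log_+(f/g)\le K(f,g)+\sqrt{K(f,g)/2}.$$

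By (A3), there is therefore a compact neighborhood $V$ of $\theta_0$ such that each $\theta\in V$ has an $F_\theta$ with

$$\int f_0\log_+(f_0/f_{F_\theta,\theta})\,d\nu<\delta. \tag{3.5}$$

Choose $\tau<\min(\delta,1/2)$ with $\omega(\tau)+L_V\tau<\delta$. Then choose a compact $A$ with $P_0(\partial A)=0$ and $P_0(A^c)<\tau$; a suitable closed ball in a proper metric will do.

Let $O=\{i:Z_i\notin A\}$, so that $|O|\le\tau n$ for large $n$. For $\phi$ continuous on $A$ we have $\int_A\phi\,d\mathbb P_n\to\int_A\phi\,dP_0$. By the Arzelà–Ascoli theorem, this convergence is uniform over bounded equicontinuous families.

The functions $\sqrt{f_\xi/f_0}$ form such a family. Since $\log u\le2(\sqrt u-1)$, uniformly in $\xi\notin\mathscr N$,

$$\frac1n\log\frac{L_{O^c}(\xi)}{L^0_{O^c}}\le2\int_A\big(\sqrt{f_\xi f_0}-f_0\big)\,d\nu+o(1)\le-\gamma(\mathscr N)+2\tau+o(1).$$

Hence, for large $n$,

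$$\int_{\mathscr N^c}L_{[n]}\,d\Pi\le e^{\{3\delta-\gamma(\mathscr N)\}n}\,m_OL^0_{O^c}. \tag{3.6}$$

We turn to the denominator. By Lemma 3.2 and positivity, each $\theta\in V$ has open neighborhoods $U_\theta$ of $F_\theta$ and $V_\theta$ of $\theta$ such that $f_\xi\ge e^{-\delta}f_{F_\theta,\theta}$ on $A$ for all $\xi\in U_\theta\times V_\theta$. For $\theta'\in V_\theta$, it follows that

$$m_{O^c}(\theta')\ge\tilde\Pi(U_\theta)\,e^{-\delta n}L_{O^c}(F_\theta,\theta).$$

Here $\tilde\Pi(U_\theta)>0$, because a Dirichlet process with a fully supported center measure has full weak support (Ghosal and van der Vaart, 2017, Chapter 4). By (3.5) and weak convergence, $L_{O^c}(F_\theta,\theta)\ge e^{-\delta n}L^0_{O^c}$ for large $n$. Finitely many sets $V_\theta$ cover $V$, so

$$\inf_{\theta'\in V}m_{O^c}(\theta')\ge e^{-3\delta n}L^0_{O^c}\quad\text{for large }n.$$

Lemma 3.1 and (3.3) now give

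$$m_{[n]}\ge e^{-n\omega(\tau)}\,m_O\,\Pi_O(\theta\in V)\inf_{\theta'\in V}m_{O^c}(\theta')\ge e^{-L_V-4\delta n}\,m_OL^0_{O^c}.$$

Divide (3.6) by this bound and let $\delta\to0$.

*Necessity.* Suppose that no $L_V$ satisfies (3.3) for some $V$. Choose finite blocks of points $b_1,b_2,\dots$ whose empirical distributions converge weakly to $P_0$. We build an infinite sequence in stages, starting with $n_0=0$.

Suppose that $n_{j-1}$ terms have been chosen, and let $A_j$ be the finite set consisting of these terms and the points of $b_j$. Given a block $\zeta_j$ of length $k_j$, append

$$r_j=j\,(n_{j-1}+k_j+|b_{j+1}|)$$

copies of $b_j$, and then append $\zeta_j$. The new length satisfies $n_j\le C_j(k_j+1)$, where $C_j$ does not depend on $\zeta_j$. Since (3.3) fails, $\zeta_j$ can be chosen so that

$$\Pi(\theta\in V\mid\zeta_j)\le\tfrac12D_{A_j}^{-2C_j(k_j+1)}.$$

Applying (3.4), with $O$ the positions of $\zeta_j$, gives $\Pi_{n_j}(\theta\in V)\le1/2$.

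It remains to check typicality. Let $j\ge2$ and $n_{j-1}<n\le n_j$. Among the first $n$ terms, count those not in a complete copy of $b_{j-1}$ or $b_j$. Apart from the points of $\zeta_j$, there are at most $n_{j-2}+k_{j-1}+|b_j|\le n/(j-1)$ of them. Points of $\zeta_j$ appear only after all $r_j$ copies of $b_j$, so they number at most $n/j$. Thus $\mathbb P_n$ is within total variation distance $2/(j-1)$ of a mixture of the empirical distributions of $b_{j-1}$ and $b_j$. Hence $\mathbb P_n$ converges weakly to $P_0$. □

## 4 Exponential Frailty Model

An observation is a pair $Z=(X,Y)\in(0,\infty)^2$. Given a frailty $W\sim F$ on $(0,\infty)$, its coordinates are independent and exponential with rates $W$ and $\lambda W$. The kernel is

$$\psi(x,y;w,\lambda)=\lambda w^2e^{-w(x+\lambda y)}.$$

Theorem 4.1 of Wu and Ghosal (2008) proves consistency under a sieve condition, assuming that $X$, $Y$, $\log f_0(X,Y)$ and $W^2$ are integrable. The next theorem assumes nothing about $F_0$ and allows $\lambda$ to be unbounded.

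**Theorem 4.1.** *Let $\mu$ have support $(0,\infty)$. Let $G$ have a positive continuous density $g$ on $(0,\infty)$ that is monotone near $0$ and near $\infty$. The following are equivalent.*

(a) $\limsup_{w\downarrow0}g(2w)/g(w)<\infty$.

(b) *The posterior is surely consistent at every $(F_0,\lambda_0)$.*

(c) *For uncontaminated i.i.d. data, the posterior is consistent in probability at every $(F_0,\lambda_0)$.*

*If* (a) *fails, then for every $\lambda_0$ there is an $F_0$ under which the marginal posterior of $\lambda$ is inconsistent.*

Put $\hat g_k(s)=\int_0^\infty w^ke^{-ws}g(w)\,dw$. We need the following lemma, whose proof is in the appendix.

**Lemma 4.1.** *Let $g$ be as in Theorem* 4.1. *If* (a) *holds, there are constants $C\ge1$ and $b\ge0$ such that*

$$\hat g_k(\rho s)\le\hat g_k(s)\le C\rho^{k+1+b}\hat g_k(\rho s)\quad\text{for all }k\ge0,\ s>0,\ \rho\ge1. \tag{4.1}$$

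*If* (a) *fails, then $\inf_{s>0}\hat g_2(2s)/\hat g_2(s)=0$.*

**Proof of Theorem 4.1.** Write $\psi=\lambda s^{-2}\phi(ws)$, with $s=x+\lambda y$ and $\phi(v)=v^2e^{-v}$. Both $\phi(v)$ and $v\phi'(v)$ are bounded. Hence (A1) holds when $\lambda$ is restricted to a compact interval.

*(a) implies (b).* A block $S$ has factor $\lambda^{|S|}\hat g_{2|S|}\big(\sum_Sx_i+\lambda\sum_Sy_i\big)$. Let $\rho=e^{|\log(\lambda/\lambda')|}$ and $L=4+b$. By (4.1), replacing $\lambda$ by $\lambda'$ changes this factor by a ratio of at most $C\rho^{3|S|+1+b}\le(C\rho^L)^{|S|}$. Therefore (3.1) gives

$$m_J(\lambda)\le(C\rho^L)^{|J|}\,m_J(\lambda'). \tag{4.2}$$

We first exclude extreme values of $\lambda$. Fix a typical sequence. Choose $A=[1/\alpha,\alpha]^2$ with $P_0(A^c)<1/(2L+2)$, and let $O=\{i:Z_i\notin A\}$. For large $n$ we have $|O^c|-L|O|\ge n/2$. Since $\phi\le1$, on $A$ we have

$$f_{F,\lambda}\le\alpha^2\lambda/(1+\lambda)^2\le\alpha^2e^{-|\log\lambda|}.$$

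For $\lambda'\in[1/2,2]$, we apply this bound, then (4.2), and then (3.4) with $\Theta=[1/2,2]$. This yields

$$m_{[n]}(\lambda)\le\big(\alpha^2e^{-|\log\lambda|}\big)^{|O^c|}m_O(\lambda)\le B^ne^{-n|\log\lambda|/2}\,m_{[n]}(\lambda'),$$

where $B$ does not depend on $n$, $\lambda$ or $\lambda'$. Consequently

$$\Pi_n(|\log\lambda|>R)\le B^ne^{-nR/2}/\mu[1/2,2],$$

which tends to zero for a large fixed $R>|\log\lambda_0|$.

It now suffices to apply Theorem 3.2 with $\mu$ conditioned on $[e^{-R},e^R]$. On this interval (4.2) gives (3.2), and hence (3.3).

For (A2), note that under $(F,\lambda)$,

$$P(X\le Y)=\frac1{1+\lambda},\qquad P(X>x)=\int e^{-wx}\,dF(w).$$

If $P_{F_j,\lambda_j}$ converges weakly to $P_0$, these identities and the continuity theorem for Laplace transforms give $(F_j,\lambda_j)\to(F_0,\lambda_0)$. This implies (A2).

For (A3), let $F$ be the law of $W_0/\rho$, where $W_0\sim F_0$ and $\rho=e^{|\log(\lambda/\lambda_0)|}$. Then $f_{F,\lambda}\ge\rho^{-3}f_0$, so $K(f_0,f_{F,\lambda})\le3\log\rho$.

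*(b) implies (c).* An i.i.d. sample is typical a.s.

*Failure of (a) implies failure of (c).* Fix $\lambda_0$, and put $V=[\lambda_0/2,2\lambda_0]$ and $V'=[\lambda_0/20,\lambda_0/10]$. Suppose that $n-1$ observations lie in a compact set $A$, and that the remaining one satisfies

$$x\le s/2,\qquad 4s\le\lambda_0y\le5s. \tag{4.3}$$

Its marginal likelihood given $\lambda$ is $\lambda\hat g_2(x+\lambda y)$. This is at most $2\lambda_0\hat g_2(2s)$ on $V$ and at least $\lambda_0\hat g_2(s)/20$ on $V'$. Using (3.4) with $\Theta=[\lambda_0/20,2\lambda_0]$, we obtain

$$\Pi_n(\lambda\in V)\le\frac{40\,D_A^{2n}}{\mu(V')}\cdot\frac{\hat g_2(2s)}{\hat g_2(s)}. \tag{4.4}$$

Take $F_0=\frac23\delta_1+\sum_{j\ge1}4^{-j}\delta_{1/s_j}$, with the $s_j$ chosen recursively below, and let $n_j=4^j$. Consider the event that exactly one of the first $n_j$ pairs comes from the $j$th term of the series and all the others come from earlier components. Its probability is $(1-\frac434^{-j})^{n_j-1}$, which tends to $e^{-4/3}$.

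Given this event, the law of the other $n_j-1$ pairs depends only on $s_1,\dots,s_{j-1}$. Choose a compact set $A_j$ that contains all of them with conditional probability at least $1/2$. By Lemma 4.1, we can then choose $s_j$ so that the right side of (4.4), with $(A,n,s)=(A_j,n_j,s_j)$, is at most $1/2$.

Independently of the others, the exceptional pair satisfies (4.3) with conditional probability $(1-e^{-1/2})(e^{-4}-e^{-5})$. The probability that $\Pi_{n_j}(\lambda\in V)\le1/2$ therefore stays bounded away from zero. □

**Remark 4.1.** Gamma, Weibull and half-Cauchy base densities satisfy (a). Log-normal and inverse gamma densities do not.

The sieve condition in Theorem 4.1 of Wu and Ghosal (2008) forces $\tilde\Pi\{F(0,r_n^{-1}]>1/2\}$ to be exponentially small for some $r_n=O(\sqrt n)$. Considering the first stick-breaking weight shows that this probability is at least $2^{-M}G(0,r_n^{-1}]$. Under (a), the proof of Lemma 4.1 gives $g(w)\ge g(1)w^b/C$ for $w\le1$, so the probability is at least polynomial in $1/n$. Thus every Dirichlet prior in our class that meets their sieve condition is inconsistent at some $F_0$.

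**Remark 4.2.** For any prior in this model, the Kullback-Leibler property holds only on a meagre set. Let $\bar f=\int f_\xi\,d\Pi$. By Jensen's inequality, (2.1) implies $K(f_0,\bar f)<\infty$. Each set $\{\xi:K(f_\xi,\bar f)\le N\}$ is closed by lower semicontinuity. It has empty interior, because giving $F$ an atom of any fixed small mass at $1/s$ keeps $P(X>s)$ bounded away from zero as $s\to\infty$, while the same probability under $\bar f$ tends to zero.

Where $K(f_0,\bar f)=\infty$, even (2.2) is false. Put $R_J=m_J/L_J^0$. Since $\mathrm E[R_{[n]}\mid Z_n]\le R_{\{n\}}$, we have $R_{[n]}\le n^2R_{\{n\}}$ eventually, a.s. Since $\mathrm E\log_+(1/R_{\{1\}})=\infty$, the Borel–Cantelli lemma gives $\liminf n^{-1}\log R_{[n]}=-\infty$ a.s.

**Remark 4.3.** Let $\mu$ instead have support $[\lambda_0/20,2\lambda_0]$. At every $F_0$, (ii-a) holds by Scheffé's theorem and full weak support. The verification of (A2) shows that every neighborhood of $\xi_0$ contains all parameters whose law lies in some weak neighborhood of $P_0$. Hoeffding's inequality therefore supplies (i), without a sieve.

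Under (a), Theorem 3.1 gives (ii-b), so Theorem 2.2 applies at every $F_0$, including those where (2.2) fails. When (a) fails, the counterexample above shows that (ii-b) cannot be omitted from Theorem 2.2.

**Remark 4.4.** Under (a), the frailties may be non-random incidental parameters $w_1,w_2,\dots$, provided that their empirical distributions $F_n$ are tight on $(0,\infty)$. By the strong law, a.s. $\int\phi\,d\mathbb P_n-\int\phi\,dP_{F_n,\lambda_0}\to0$ for a countable convergence-determining class of bounded continuous $\phi$. Every subsequence then has a further subsequence that is typical for some $(F,\lambda_0)$. Hence the marginal posterior of $\lambda$ is consistent a.s.

## 5 Proportional Hazard Model with Frailty

Let the covariate $X$ have law $Q$ on a compact subset of $\mathbb R^d$. Given $X$ and an independent frailty $W\sim F$, the life time has hazard $We^{X^T\beta}$. A known baseline hazard is accommodated by a change of time scale. The censoring time $C^*\in(0,\infty]$ is conditionally independent of the frailty and the life time given $X$, and its law does not involve the parameters.

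We observe $Z=(X,T,\Delta)$, where $T$ is the smaller of the two times and $\Delta$ indicates a failure. The kernel is

$$\psi(x,t,\Delta;w,\beta)=(we^{x^T\beta})^\Delta\exp(-wte^{x^T\beta}).$$

The dominating measure is $Q(dx)P(C^*\ge t\mid x)\,dt$ on $\{\Delta=1\}$ and $Q(dx)P(C^*\in dt\mid x)$ on $\{\Delta=0\}$.

**Theorem 5.1.** *Suppose that $Q$ is not concentrated on an affine hyperplane, that $\mu$ has compact support $\Theta$, and that $g$ is as in Theorem* 4.1 *and satisfies* (a). *Then the posterior is surely consistent at $(F_0,\beta_0)$ for every $F_0$ on $(0,\infty)$ and every $\beta_0\in\Theta$.*

**Proof.** We check the conditions of Theorem 3.2. Write $\psi=t^{-\Delta}\phi_\Delta(wte^{x^T\beta})$, with $\phi_\Delta(v)=v^\Delta e^{-v}$. As $\phi_\Delta(v)$ and $v\phi_\Delta'(v)$ are bounded, (A1) holds.

Put $\rho(\beta,\beta')=\exp\max_x|x^T(\beta-\beta')|$, which is bounded on $\Theta^2$. A block $S$ with $k$ failures has factor

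$$\exp\Big(\sum_S\Delta_ix_i^T\beta\Big)\,\hat g_k\Big(\sum_St_ie^{x_i^T\beta}\Big).$$

By (4.1), replacing $\beta$ by $\beta'$ changes this by a ratio of at most $\{C\rho(\beta,\beta')^{3+b}\}^{|S|}$. This gives (3.2) and hence (3.3).

If $W_0\sim F_0$ and $F$ is the law of $W_0/\rho(\beta,\beta_0)$, then $f_{F,\beta}\ge\rho(\beta,\beta_0)^{-2}f_0$. This gives (A3).

For (A2), suppose that $f_{F_j,\beta_j}\to f_0$ in Hellinger distance. From any subsequence, extract a further one along which the densities converge $\nu$-a.e., $\beta_j\to\beta$, and $F_j\to F$ weakly on $[0,\infty]$. The kernel with $\Delta=1$ vanishes at both ends of the $w$-axis, so

$$\int_{(0,\infty)}\psi(x,t,1;w,\beta)\,dF(w)=f_0(x,t,1)$$

for $Q$-a.e. $x$ and almost all sufficiently small $t>0$. By analyticity the identity extends to all $t>0$. Integration over $t$ shows that $F(0,\infty)=1$.

By uniqueness of Laplace transforms, $We^{x^T\beta}$ and $W_0e^{x^T\beta_0}$ have the same law for $Q$-a.e. $x$, where $W\sim F$. Thus $x^T(\beta-\beta_0)$ is $Q$-a.e. constant, which forces $\beta=\beta_0$ and then $F=F_0$. Hence $(F_j,\beta_j)\to(F_0,\beta_0)$, and (A2) follows. □

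## 6 Discussion

The Kullback-Leibler property serves two purposes in the classical argument. It places prior mass near the truth, and it prevents a few observations from dominating the marginal likelihood. Theorem 2.2 separates these purposes. In a semi-parametric mixture, the Dirichlet process can accommodate extreme observations in clusters of their own, but those clusters still depend on $\theta$. Theorems 3.2 and 4.1 determine how much of this dependence is tolerable.

The splitting condition is not claimed to be necessary for an arbitrary prior. The criterion of Theorem 3.2 assumes a compact Euclidean parameter set and an equicontinuous kernel, which excludes bandwidths approaching zero. We have not verified the splitting condition outside the Kullback-Leibler support for the Cox model with unknown baseline hazard or for generalized linear models with unknown link.

## 7 Appendix

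**Proof of Lemma 2.1.** Pinsker's inequality gives (ii-a). Put $R_J=m_J/L_J^0$. For a non-random set $O$, independence and Fubini's theorem give

$$\mathrm E[R_OR_{O^c}]\le1,\qquad \mathrm E[R_{[n]}\Pi_O(\Xi_n^c)]\le\mathrm E[R_O\Pi_O(\Xi_n^c)]\le\Pi(\Xi_n^c).$$

Fix $\delta>0$ and $\tau\le1/2$. By Markov's inequality, a union bound and the Borel–Cantelli lemma, a.s. for all large $n$ and all $|O|\le\tau n$,

$$R_OR_{O^c}\le e^{\{H(\tau)+\delta\}n},\qquad R_{[n]}\Pi_O(\Xi_n^c)\le e^{\{H(\tau)+\delta\}n}\Pi(\Xi_n^c).$$

Divide both bounds by $R_{[n]}$, which is at least $e^{-\delta n}$ by (2.2). Since $R_OR_{O^c}/R_{[n]}=m_Om_{O^c}/m_{[n]}$, taking $\tau$ and $\delta$ small proves both assertions. □

**Proof of Lemma 3.1.** In (3.1) for $J=[n]$, retain only the partitions in which no block meets both $O$ and $O^c$. This gives

$$(M)_n\,m_{[n]}(\theta)\ge(M)_k\,m_O(\theta)\cdot(M)_{n-k}\,m_{O^c}(\theta).$$

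Moreover,

$$\frac{(M)_k(M)_{n-k}}{(M)_n}=\prod_{j=0}^{k-1}\frac{M+j}{M+n-k+j}\ge\min(M,1)^k\prod_{j=0}^{k-1}\frac{1+j}{1+n-k+j}.$$

The last product equals $\binom nk^{-1}$, and $\binom nk\le e^{nH(\tau)}$ for $k\le\tau n$. □

**Proof of Lemma 3.2.** Uniform boundedness and equicontinuity on $A\times\Theta$ pass from the kernels to their mixtures. If $F_j\to F$ weakly, then $f_{F_j,\theta}(z)\to f_{F,\theta}(z)$ pointwise, because $\psi$ is bounded and continuous in $w$. Equicontinuity makes this convergence uniform on $A\times\Theta$. This proves the first assertions, and boundedness gives the upper bound in (3.4).

Fix any mixing distribution. By positivity and the continuity just proved, it has a weak neighborhood $U$ such that $f_{F,\theta}(z)\ge c$ for some $c>0$ and all $(F,\theta,z)\in U\times\Theta\times A$. Hence $m_{O^c}(\theta)\ge\tilde\Pi(U)c^{|O^c|}$, where $\tilde\Pi(U)>0$. The constant in Lemma 3.1 is always at least $\{\min(M,1)/2\}^n$, and the lower bound follows. □

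**Proof of Lemma 4.1.** Assume (a). We first show that $g(\rho w)\le Cg(w)$ for some $C\ge1$, all $w>0$ and all $1\le\rho\le2$. Near zero this follows from (a) and monotonicity. Near infinity $g$ is non-increasing, since it is monotone, positive and integrable. On the remaining compact interval it follows from continuity and positivity.

Iteration gives $g(\rho w)\le C\rho^bg(w)$ for all $\rho\ge1$, with $b=\log_2C$. The substitution $w=\rho v$ now yields

$$\hat g_k(s)=\rho^{k+1}\int_0^\infty v^ke^{-\rho sv}g(\rho v)\,dv\le C\rho^{k+1+b}\hat g_k(\rho s).$$

The other inequality in (4.1) holds because $\hat g_k$ is decreasing.

For the second assertion, suppose that $\hat g_2(s)\le C\hat g_2(2s)$ for all $s$. We derive (a) by a standard Tauberian argument for dominated variation; compare de Haan and Stadtmüller (1985). We may assume that $g$ is non-decreasing near zero, as otherwise (a) is immediate.

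Put $\Gamma(w)=\int_0^wv^2g(v)\,dv$, so that $\Gamma(w)\le e\,\hat g_2(1/w)$. Choose $\alpha>0$ with $Ce^{-\alpha/2}\le1/2$. Splitting the integral at $\alpha/s$ gives

$$\hat g_2(s)\le\Gamma(\alpha/s)+e^{-\alpha/2}\hat g_2(s/2)\le\Gamma(\alpha/s)+\tfrac12\hat g_2(s),$$

and thus $\hat g_2(s)\le2\Gamma(\alpha/s)$. For a positive integer $l$ with $2^l\ge4\alpha$, it follows that

$$\Gamma(4w)\le e\,\hat g_2\Big(\frac1{4w}\Big)\le eC^l\,\hat g_2\Big(\frac{2^l}{4w}\Big)\le2eC^l\,\Gamma(w).$$

For small $w$, monotonicity gives $\Gamma(4w)\ge56w^3g(2w)/3$ and $\Gamma(w)\le w^3g(w)/3$. Hence $g(2w)/g(w)$ is bounded near zero. □
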